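# The Exact Price of Untrusted Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data arrive in $m$ batches of $k$ samples, and an adversary who has seen all the data replaces $\epsilon m$ of the batches. Qiao and Valiant showed that, for learning a discrete distribution, this costs error $\Theta(\epsilon/\sqrt k)$. We determine the cost for every hypothesis testing problem and every estimation problem with a pseudometric loss. The batch problem is equivalent to the unbatched problem with $mk$ samples in which only $\epsilon m$ *individual samples* are corrupted, but the failure probability must be $e^{-(1+\epsilon^2m)}$. The equivalence loses only absolute constants in the parameters and has no logarithmic factors.

Letting $k$ grow gives a theorem about ordinary robust statistics. For every such problem about the mean of $N(\mu,I)$, tolerating an $\epsilon$ fraction of corruptions among $m$ observations is equivalent, up to constants, to achieving that failure probability on clean data.

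Our results are information theoretic. The main tool, which may be useful elsewhere, estimates the expectation of an arbitrary function with bounded differences. It is exactly unbiased, monotone in the function, and robust to a corrupted batch.

## 1 Introduction

Suppose that thousands of clinics each report a few dozen measurements, and that some of the reports are fabricated. An analyst might want to learn the distribution of the measurements, estimate one feature of it, or test whether two populations differ. A dishonest clinic controls many data points, but its report is also a sample in its own right and can be compared with the others. How much harm can it do?

Qiao and Valiant [QV18] introduced this model and answered the question for learning a distribution on $n$ elements. If an $\epsilon$ fraction of the batches is bad and each batch has $k$ samples, the optimal error is $\Theta(\epsilon/\sqrt k)$. They asked about other learning and estimation tasks, and Jain and Orlitsky [JO20b] later asked for a general theory of robust learning from batches. The known methods estimate the means of a family of linear statistics uniformly. This takes enough data to learn all those means, which is far more than testing or estimating a single functional usually requires.

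We give an answer that holds problem by problem, at every sample size, and is as sharp as the original theorem of [QV18].

### 1.1 Summary of Results

A *problem* consists of a class $\mathcal P$ of distributions on a finite or countable set $\mathcal X$, and a target $\theta(p)$ for each $p\in\mathcal P$. The targets lie in a space with a pseudometric $\ell$. An algorithm of *radius* $\rho$ fails if its output is more than $\rho$ from $\theta(p)$. Hypothesis testing is the case of two targets and radius zero.

A *$(t,r)$-corruption* of a list of batches replaces at most $t$ whole batches and at most $r$ further samples. The corruption is chosen in the worst case after the i.i.d. data are drawn. We compare two minimax radii:

- $\mathcal B(m,k,t,r)$ is the infimal radius achievable from a $(t,r)$-corruption of $m$ batches of size $k$, with failure probability at most $1/10$.
- $\mathcal S(N,r,L)$ is the infimal radius achievable from $\lfloor N\rfloor$ samples, at most $r$ of which are replaced, with failure probability at most $e^{-L}$.

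Throughout, we write
$$\epsilon=t/m,\qquad \Lambda=1+t^2/m=1+\epsilon^2m .$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every problem and all integers $m,k\ge1$, $0\le t\le m/3$ and $r\ge0$,*
$$\mathcal B(m,k,t,r)\le 2\,\mathcal S\big(mk/C,\ C(t+r),\ C\Lambda\big).$$

A matching lower bound holds for each problem separately.

**Theorem 1.2.** *In the setting of Theorem 1.1,*
$$\mathcal B(m,k,t,r)\ge \tfrac12\,\mathcal S\big(mk,\ r+t/2,\ \Lambda/8\big).$$

So the adversary has two effects. Each bad batch acts as $O(1)$ bad samples, and together the bad batches force a large deviation of probability about $e^{-\epsilon^2m}$. For the bias of a coin, the first effect costs $\epsilon/k$ and the second costs $\epsilon/\sqrt k$, which explains the rate of [QV18]. For the mean of a distribution with variance at most one, the first effect costs $\sqrt{\epsilon/k}$ and dominates. Neither effect can be dropped.

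One consequence is that $t$ bad batches, which contain $tk$ samples, are never worse than $O(t\sqrt k)$ bad samples.

**Corollary 1.3.** *For an absolute constant $C'$,*
$$\mathcal B(m,k,t,r)\le4\,\mathcal S\big(mk/C,\ C'(r+t\sqrt k),\ C'\big).$$

In [QV18], each good batch may come from its own distribution within total variation distance $\eta$ of $p$. By coupling and Markov's inequality, this is a $(t,100\eta mk)$-corruption with probability at least $0.99$. Applying Corollary 1.3 to the empirical distribution therefore gives error $O(\sqrt{n/(mk)}+\eta+\epsilon/\sqrt k)$, which is their rate. For uniform error over a VC class, the same bound holds with $n$ replaced by the VC dimension.

A Gaussian observation can be split into an arbitrarily large batch. In the limit the first effect disappears, and we obtain a theorem in which batches do not appear.

**Theorem 1.4.** *Let $\mathcal P$ be any subset of $\{N(\mu,I_d):\mu\in\mathbb R^d\}$, with any target in a separable pseudometric space. For $0\le t\le m/3$,*
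$$\tfrac12\,\mathcal S\big(m,\,0,\,\Lambda/8\big)\ \le\ \mathcal S\big(m,\,t,\,\ln 10\big)\ \le\ 2\,\mathcal S\big(m/(2C),\,0,\,2C\Lambda\big).$$

Both outer quantities concern clean data. Robust minimax rates in this model can thus be read off from classical high-confidence rates, with no assumption on the parameter set or the functional. Here are two examples.

**Corollary 1.5.** *Let $\epsilon=t/m\le1/3$. The following conditions are necessary and sufficient, up to absolute constants.*

*(a) For testing $\mu=0$ against $\|\mu\|_2\ge\alpha$ from $m$ observations of $N(\mu,I_d)$, of which $t$ are replaced:*
$$\alpha^2\gtrsim \frac{\sqrt d}{m}+\epsilon\sqrt{\frac dm}+\epsilon^2 .$$

*(b) For testing whether two distributions on $[n]$ are equal or $\alpha$-far in total variation, where $\alpha$ is below a small constant, each of $m$ batches holds $k$ samples of each distribution, and $t$ batches are replaced:*
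$$\alpha\gtrsim\frac{\epsilon}{\sqrt k}\quad\text{and}\quad mk\gtrsim\frac{n^{2/3}}{\alpha^{4/3}}+\frac{\sqrt n}{\alpha^2}+\frac{n\epsilon}{\alpha^2\sqrt k}+\frac{n\epsilon^2}{\alpha^4k}.$$

To prove Theorem 1.1, we turn the unbatched algorithm into a score for each candidate distribution. The score is a nonlinear function of $\Theta(mk)$ samples, and we must estimate its expectation robustly. There are only enough data for a constant number of independent evaluations, and the adversary can spoil all of them. We therefore integrate out the arguments $k$ at a time, using a constant number of fresh batches in each step.

Each step needs three properties:

- It must be *robust* to a bad batch.
- It must be *unbiased* on clean data, because bias accumulates over $\Theta(m)$ steps.
- It must be *monotone* in the function being integrated, so that the function of the remaining arguments is as smooth as before.

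Means are not robust, and medians are biased. Clipping has bias $O(\epsilon)$ only if its window grows with $1/\epsilon$, which is the usual source of logarithmic losses. Lemma 4.1 achieves all three properties. It clips the estimate, then cancels the bias exactly with a correction computed from reshufflings of samples among the batches. The main work is to show that this correction preserves monotonicity.

### 1.2 Related Work

**Learning from Untrusted Batches.** Chen, Li and Moitra [CLM20] and Jain and Orlitsky [JO20a] gave faster algorithms for the problem of [QV18], with error $O(\epsilon\sqrt{\log(1/\epsilon)/k})$. Jain and Orlitsky [JO20b] obtained this error for VC classes. Kamath et al. [KMM+26] gave private algorithms and a statistical query lower bound. Our algorithm borrows two ideas from [QV18]: checking candidates against robust scalar estimates, and recursing on the slices of a tensor.

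**General Reductions.** The closest earlier reduction is due to Ghazi et al. [GKK+23]. They convert item-level private algorithms into user-level private algorithms with a $\sqrt k$ saving, losing logarithmic factors and a factor depending on the privacy parameter. Their analysis takes a union bound over sets of users, as do resilience arguments [SCV18]. We use such an argument only when $\epsilon$ exceeds a constant. Scoring a candidate by the distance to the inputs that support it is familiar from reductions between robustness and privacy [HKMN23, AUZ23]. Theorem 1.2 is a short application of the blowing-up lemma (see [Mar86]).

**Robustness and High Confidence.** For mean estimation, the same estimators often achieve both [LM21, DKP20]. Chen, Gao and Ren [CGR16] developed a general theory of Huber contamination based on covering numbers. Prasadan and Neykov [PN24] found robust rates for estimating a mean in a star-shaped set. Canonne et al. [CHL+23] obtained Corollary 1.5(a) up to polylogarithmic factors. We know of no earlier rate for Corollary 1.5(b) with general $k$. Appendix B adapts the standard tensorization proof of reverse hypercontractivity [Bor82, MOS13].

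### 1.3 Future directions and discussion

**Efficient Reductions?** Our algorithm is not efficient, and its constants are very large. For replacement adversaries, statistical query lower bounds indicate that an efficient reduction must lose a factor of $\sqrt{\log(1/\epsilon)}$ [DKS17, KMM+26]. It would be useful to know for which problems this is the only loss.

**Other adversaries and tasks.** Oblivious contamination can be polynomially cheaper than adaptive contamination [CHL+23], and we do not characterize it. Our theorems also do not cover search problems whose correctness is not expressed by a pseudometric.

### 1.4 Organization of Paper

Section 2 proves Theorem 1.2. Section 3 proves Theorem 1.1 from an aggregation lemma, which Section 4 establishes. Section 5 proves Theorem 1.4. The appendices contain two inequalities and the proofs of the corollaries.

### 1.5 Notation

A function of several samples is *Lipschitz* if changing one sample changes its value by at most $1$. For $a\le b$, $\operatorname{clip}(x,a,b)$ is the point of $[a,b]$ nearest to $x$. It is nondecreasing in all three arguments. We use the inequalities of Hoeffding, McDiarmid and Efron–Stein in their standard forms [BLM13].

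Let $A$ be a possibly randomized algorithm of radius $\rho$. Its failure probability is $\mathbb E_X\sup_W\Pr[A(W)\text{ fails}]$, where $W$ ranges over the allowed corruptions of the clean data $X$. An input $W$ *supports* $q\in\mathcal P$ if $\Pr[\ell(A(W),\theta(q))\le\rho]>1/2$. Call $q$ and $q'$ *far* if $\ell(\theta(q),\theta(q'))>2\rho$. No input supports two far distributions.

Let $D_q$ be the set of inputs all of whose allowed corruptions support $q$. If $A$ has failure probability at most $\delta$, then clean data from $q$ satisfy
$$\Pr[X\notin D_q]\le2\delta. \tag{1}$$

## 2 Information Theoretic Lower Bound

A batch algorithm can spend half of its tolerance on corrupted samples and the other half on confidence.

**Lemma 2.1.** *Suppose that $A$ has radius $\rho$ and failure probability $\delta\le1/10$ on $(t,r)$-corruptions of $m$ batches of size $k$. Then some algorithm for $mk$ samples, of which $r+\lfloor t/2\rfloor$ are replaced, has radius $2\rho$ and failure probability at most $\min\{2\delta,\frac54e^{-t^2/(4m)}\}$.*

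For $\delta=1/10$, bounding the minimum by the geometric mean gives $\frac12e^{-t^2/(8m)}\le e^{-\Lambda/8}$. This proves Theorem 1.2.

*Proof of Lemma 2.1.* Arrange the samples in batches, and output $\theta(q)$ for any $q$ that they support. This succeeds whenever they support the true distribution $p$.

Let $f(X)$ be the least number of batches that must be changed to move $X$ into $D_p$. If $f(X)\le\lceil t/2\rceil$, the observed data are a $(t,r)$-corruption of a point of $D_p$, so they support $p$. By (1), $\Pr[f>0]\le2\delta$. With $a=\mathbb Ef$, McDiarmid's inequality gives
$$\Pr[f=0]\cdot\Pr[f\ge t/2]\le e^{-2a^2/m}\,e^{-2(t/2-a)_+^2/m}\le e^{-t^2/(4m)}.$$
Since $\Pr[f=0]\ge4/5$, the lemma follows. ∎

## 3 An Optimal Algorithm for Every Problem

We attach to each sample an independent uniform *mark* in $[0,1]$. Marks will serve as soft inclusion weights. Put $\Omega=\mathcal X\times[0,1]$ and $\tilde p=p\otimes\mathrm{Unif}[0,1]$. All functions on $\Omega^j$ that we use are continuous in the marks. Their expectations and variances are taken under $\tilde p^{\otimes j}$.

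For two marked samples, let $\operatorname{d}_\star((x,\alpha),(x',\alpha'))$ equal $|\alpha-\alpha'|$ if $x=x'$, and $\alpha+\alpha'$ otherwise. This is a pseudometric in which all samples of mark zero coincide. Given an integer $M$, fixed in Lemma 3.1, define for $w,w'\in\Omega^j$
$$\operatorname{dist}(w,w')=\min_{J\subseteq[j]}\Big\{|J|+\sqrt M\,\Big(\sum_{a\notin J}\operatorname{d}_\star(w_a,w'_a)^2\Big)^{1/2}\Big\}.$$
The triangle inequality follows by taking the union of the two sets $J$. A function on $\Omega^j$ is *regular* if it is symmetric in its arguments and $|V(w)-V(w')|\le\operatorname{dist}(w,w')$. Regular functions are Lipschitz.

Consider a finite set of *slots*, each holding one marked batch, and write $Z$ for their contents. A *rule of arity $j$* assigns a number $R(F;Z)$ to each $Z$ and each Lipschitz $F:\Omega^j\to\mathbb R$, subject to two conditions.

- **(R1)** If $F(Z_I)\le F'(Z'_I)+c$ for every sequence $I$ of $j$ distinct sample positions, then $R(F;Z)\le R(F';Z')+c$.
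- **(R2)** $R(-F;Z)=-R(F;Z)$.

In particular, a rule is monotone in $F$, commutes with adding constants, is nonexpansive in the supremum norm, and takes values between $\inf F$ and $\sup F$.

Given a rule and a list $Y$ of $m+2t$ unmarked batches, let $\Phi(F;Y)$ be the expectation of $R(F;Z)$ when the slots receive uniformly random distinct batches of $Y$ with fresh marks. This does not depend on the order of $Y$. For a list $X$ of $m$ batches, let
$$\Phi^+(F;X)=\sup_B\Phi(F;(X,B)),$$
where $B$ ranges over all lists of $2t$ batches.

**Lemma 3.1 (Aggregation).** *There are absolute constants $g\in\mathbb N$, $C_1\in\mathbb N$ and $\epsilon_1>0$ with the following property. Let $1\le t\le\epsilon_1m$, and let $M$ be the largest power of two with $gM\le m$. There is a rule of arity $Mk$ on $gM$ slots such that, for every $p$, every regular $G:\Omega^{Mk}\to\mathbb R$, and $m$ clean batches $X$ from $p$,*
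$$\mathbb E\,\Phi^+(G;X)\le\mathbb EG+C_1t .$$

We prove this in Section 4. We first construct the scores to which it will be applied.

Assume that $1\le t\le\epsilon_0m$, where $\epsilon_0\le\epsilon_1$ is a small absolute constant. The constant $C$ is chosen large after $\epsilon_0$. Put
$$s=100C_1t,\qquad N=\lfloor mk/C\rfloor\le Mk/8 .$$
Let $A$ be an algorithm of radius $\rho$ for $N$ samples that tolerates $C(t+r)\ge s+2r$ replacements and has failure probability at most $e^{-C\Lambda}$.

**Lemma 3.2 (Scores).** *There are regular functions $G_q:\Omega^{Mk}\to[0,s]$, one for each $q\in\mathcal P$, such that:*

1. *$\mathbb EG_p\le s/100$ when the samples come from $p$.*
2. *If $q,q'$ are far and $w,w'$ differ in at most $2r$ coordinates, then $G_q(w)+G_{q'}(w')\ge s$.*

*Proof of Lemma 3.2.* Given $w=((x_a,\alpha_a))_a$, keep each $x_a$ independently with probability $\sin^2\alpha_a$. If at least $N$ samples are kept, let $\operatorname{Sub}(w)$ be a uniformly random ordered selection of $N$ of them. Otherwise let $\operatorname{Sub}(w)=\bot$. Define
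$$\gamma=\tfrac18e^{-2s^2/M},\qquad \mathcal G_q=\{w:\Pr[\operatorname{Sub}(w)\notin D_q]\le\gamma\},\qquad G_q(w)=\min\{s,\operatorname{dist}(w,\mathcal G_q)\}.$$
The set $\mathcal G_q$ is invariant under permutations, so $G_q$ is regular.

**The true score is small.** For $w\sim\tilde p^{\otimes Mk}$, each sample is kept with probability $\int_0^1\sin^2\alpha\,d\alpha>1/4$. By Hoeffding's inequality, $\operatorname{Sub}(w)=\bot$ with probability at most $e^{-M/32}$. Otherwise $\operatorname{Sub}(w)$ has law $p^{\otimes N}$. By (1) and Markov's inequality,
$$\Pr[w\notin\mathcal G_p]\le8e^{2s^2/M}\big(e^{-M/32}+2e^{-C\Lambda}\big).$$
We have $M>m/(2g)\ge t/(2g\epsilon_0)$. For small $\epsilon_0$, it follows that $s\le M/16$ and that $M$ is large, so the first term is at most $1/200$. Also $s^2/M=O(t^2/m)$, so the second term is at most $1/200$ for large $C$. This proves part 1.

**Far candidates are separated.** Suppose that part 2 fails. Then there are $u\in\mathcal G_q$ and $u'\in\mathcal G_{q'}$ with $\operatorname{dist}(u,w)+\operatorname{dist}(w',u')<s$. Hence some set $J$ satisfies
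$$|J|\le s+2r,\qquad\sum_{a\notin J}\operatorname{d}_\star(u_a,u'_a)^2\le s^2/M .$$

The outcome at a coordinate is either the kept sample or a blank. For $u_a=(x,\alpha)$ and $u'_a=(x',\alpha')$, the Hellinger affinity of the two outcomes is $\cos(\alpha-\alpha')$ if $x=x'$, and $\cos\alpha\cos\alpha'$ otherwise. Since $\cos z\ge e^{-z^2}$ for $|z|\le1$, it is at least $e^{-\operatorname{d}_\star(u_a,u'_a)^2}$ in both cases. Affinities multiply over independent coordinates, and two laws of affinity $a$ can be coupled to agree with probability at least $a^2/2$. So we can make the outcomes agree at every coordinate outside $J$ with probability at least $4\gamma$.

Now select the first $N$ kept positions on each side, using a common random order of the positions. Suppose that the outcomes agree outside $J$ and that both sides keep at least $N$ samples. Outside $J$, the two selections are initial segments of the same list, each of length at least $N-|J|$. We can therefore couple their uniformly random orderings so that the resulting tuples differ in at most $|J|$ entries.

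Thus, with probability at least $4\gamma-2\gamma>0$, we obtain tuples in $D_q$ and $D_{q'}$ that differ in at most $s+2r$ entries. Either tuple then supports both $q$ and $q'$, a contradiction. ∎

> **Algorithm 1: BatchEst$(W)$**
>
> **Input:** $m$ batches $W$. **Output:** an estimate of $\theta(p)$.
>
> 1. Accept $q\in\mathcal P$ if $W$ is a $(t,r)$-corruption of some $Y$ with $\Phi^+(G_q;Y)<s/2$.
> 2. Return $\theta(q)$ for any accepted $q$, or an arbitrary value if there is none.

*Proof of Theorem 1.1.* Let $A$ be any algorithm of radius $\rho$ for the parameters $(mk/C,\,C(t+r),\,C\Lambda)$. If $t=0$, run $A$ on the first $N$ samples. There are two other cases.

**Case 1: $1\le t\le\epsilon_0m$.** Run Algorithm 1, and let $X$ be the clean data. By Lemmas 3.1 and 3.2, the nonnegative variable $\Phi^+(G_p;X)$ has mean at most $s/100+C_1t=s/50$. It is therefore below $s/2$ with probability at least $24/25$. On this event $p$ is accepted, whatever the corruption.

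It remains to show that two far candidates $q,q'$ are never both accepted. Suppose that they are, with witnesses $Y,Y'$. There is a set $S$ of $2t$ batch indices outside which $Y$ and $Y'$ differ in at most $2r$ samples. The extended lists $(Y,Y'_S)$ and $(Y',Y_S)$ then differ in at most $2r$ samples after their batches are reordered.

Fill the slots from these two lists using the same assignment and the same marks, obtaining $Z$ and $Z'$. Lemma 3.2 gives $-G_q(Z_I)\le G_{q'}(Z'_I)-s$ for every $I$. By (R1) and (R2),
$$R(G_q;Z)+R(G_{q'};Z')\ge s .$$
Averaging gives $\Phi^+(G_q;Y)+\Phi^+(G_{q'};Y')\ge s$, a contradiction.

**Case 2: $\epsilon_0m<t\le m/3$.** For a set $T$ of $m-2t$ batch indices, let $W[T]$ be the first $N$ samples of those batches. Accept $q$ if some set of $m-t$ indices has the property that $W[T]$ supports $q$ for each of its subsets $T$ of size $m-2t$. Any two witness sets share such a $T$, so two accepted candidates are never far.

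By (1), all the clean tuples $X[T]$ lie in $D_p$ except with probability $2^{m+1}e^{-C(1+\epsilon_0^2m)}$, which is at most $1/10$ for large $C$. When they do, the batches that were not replaced witness that $p$ is accepted.

In both cases, the target of any accepted candidate is within $2\rho$ of $\theta(p)$ with probability at least $9/10$. ∎

## 4 An Unbiased, Monotone and Robust Rule

### 4.1 One group of batches

Let $\kappa$ be the absolute constant of Lemma B.1, and put $g=4\kappa$.

**Lemma 4.1.** *There is a rule $R_0$ of arity $k$ on $g$ slots with the following properties. If all samples of $Z$ are i.i.d. and $F$ is Lipschitz, then:*

1. *$\mathbb ER_0(F;Z)=\mathbb EF$.*
2. *For any fixed slot, $\mathbb E\sup R_0(F;Z)\le\mathbb EF+52\sqrt{\operatorname{Var}F+4}$, where the supremum is over the contents of that slot.*

*Proof of Lemma 4.1.* View $Z$ as a $g\times k$ array whose rows are the batches. Choosing one entry in each column gives a tensor
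$$f(i_1,\dots,i_k)=F(Z_{i_1,1},\dots,Z_{i_k,k}),\qquad (i_1,\dots,i_k)\in[g]^k .$$
We treat each soft level set of $f$ separately.

Call a tensor $\phi:[g]^k\to(0,1)$ *tame* if changing one index multiplies each of $\phi$ and $1-\phi$ by at most $e$. Tame tensors form a convex set that is closed under $\phi\mapsto1-\phi$. With $\operatorname{sig}(x)=1/(1+e^{-x})$, the tensor $\operatorname{sig}(f-\tau)$ is tame for every $\tau\in\mathbb R$. Write $u=u(\phi)$ for the average of $\phi$.

**A robust window.** An *arrangement* $\pi$ partitions the $g$ entries of each column into four labelled classes of size $\kappa$. In the *true* arrangement $\pi^0$, class $i$ is the $i$th quarter of the rows in every column.

For a two-element set $T\subset[4]$, let $\pi_T\subseteq[g]^k$ be the box of index tuples that use only the classes in $T$. Let $U_T^\pi\phi$ be the average of $\phi$ over this box. Define
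$$H^\pi(\phi)=\min_{i\in[4]}\ \max_{T\not\ni i}\ U_T^\pi\phi,\qquad \mathrm{hi}^\pi(\phi)=8H^\pi(\phi)^{2/3},\qquad \mathrm{lo}^\pi(\phi)=1-\mathrm{hi}^\pi(1-\phi).$$
Both endpoints are nondecreasing in $\phi$. Any two classes are avoided by a common pair $T$, so $H^\pi(\phi)+H^\pi(1-\phi)\ge1$. It follows that $\mathrm{lo}^\pi<\mathrm{hi}^\pi$.

Let $\pi$ be uniformly random. Lemma B.1 states that $\mathbb E[H^\pi(\phi)^{-3}\mid\pi_T]\le2u^{-4}$ for every pair $T$ and *every* value of $\pi_T$. On the event $\mathrm{hi}^\pi\le2u$ we have $(H^\pi)^{8/3}\le u^4/256$. Therefore
$$\mathbb E\big[H^\pi(\phi)^{-1/3}\,\mathbf 1\{\mathrm{hi}^\pi(\phi)\le2u\}\ \big|\ \pi_T\big]\le\frac1{128}. \tag{2}$$
Since $H^\pi\le1$, we also have $\Pr[\mathrm{hi}^\pi\le2u]\le1/128$. Applying this to $1-\phi$ gives $\Pr[\mathrm{lo}^\pi\ge2u-1]\le1/128$.

**Cancelling the bias.** Let
$$\Gamma(\lambda,\phi)=\mathbb E_\pi\operatorname{clip}\big(\lambda,\mathrm{lo}^\pi(\phi),\mathrm{hi}^\pi(\phi)\big)-u(\phi).$$
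This is continuous and nondecreasing in $\lambda$, and $\Gamma(1-\lambda,1-\phi)=-\Gamma(\lambda,\phi)$. We have
$$\Gamma(2u,\phi)\ge2u\Pr[\mathrm{hi}^\pi>2u]-u>0,$$
and by symmetry $\Gamma(2u-1,\phi)<0$. With positive probability the window contains all of $[2u-1,2u]$, so $\Gamma$ is strictly increasing on that interval. Hence it has a unique root $\lambda(\phi)$, which lies in $(2u-1,2u)$. Define
$$h(\phi)=\operatorname{clip}\big(\lambda(\phi),\mathrm{lo}^{\pi^0}(\phi),\mathrm{hi}^{\pi^0}(\phi)\big).$$
Then $h(1-\phi)=1-h(\phi)$, and $h$ maps a constant tensor to its value.

**Monotonicity.** Let $\phi_0\le\phi_1$ be distinct tame tensors. Put $\Delta=\phi_1-\phi_0$ and $\phi_x=\phi_0+x\Delta$, and let $\bar\Delta>0$ be the average of $\Delta$. Fix $x\in[0,1]$ and hold $\lambda=\lambda(\phi_x)$ fixed. For each $\pi$, consider the difference quotients at $x$ of
$$x'\mapsto\operatorname{clip}\big(\lambda,\mathrm{lo}^\pi(\phi_{x'}),\mathrm{hi}^\pi(\phi_{x'})\big).$$

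If $\lambda$ is strictly inside the window at $x$, they vanish for $x'$ near $x$.

If $\lambda\ge\mathrm{hi}^\pi(\phi_x)$, then $\mathrm{hi}^\pi(\phi_x)\le2u(\phi_x)$, and near $x$ the function equals $\min\{\lambda,\mathrm{hi}^\pi(\phi_{x'})\}$. The upper limit of its difference quotients is at most
$$\tfrac{16}3\,H^\pi(\phi_x)^{-1/3}\sum_TU_T^\pi\Delta .$$
There are six pairs $T$. Each $U_T^\pi\Delta$ is nonnegative, is determined by $\pi_T$, and has mean $\bar\Delta$. By (2), these arrangements contribute at most $\frac{16}3\cdot\frac6{128}\,\bar\Delta=\bar\Delta/4$ to the expectation.

The arrangements with $\lambda\le\mathrm{lo}^\pi(\phi_x)$ also contribute at most $\bar\Delta/4$, by (2) applied to $1-\phi_x$.

Meanwhile $u(\phi_{x'})$ increases at rate $\bar\Delta$. Since $\Gamma(\lambda,\phi_x)=0$, we conclude that
$$\limsup_{x'\to x}\frac{\Gamma(\lambda,\phi_{x'})}{x'-x}\le-\frac{\bar\Delta}2<0 .$$
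So $\lambda(\phi_{x'})-\lambda(\phi_x)$ has the sign of $x'-x$ for all $x'$ near $x$. This holds at every $x\in[0,1]$, so $\lambda(\phi_0)\le\lambda(\phi_1)$. Thus $h$ is monotone. In particular, $\min\phi\le h(\phi)\le\max\phi$.

**The rule.** Write $h_\tau=h(\operatorname{sig}(f-\tau))$ and set
$$R_0(F;Z)=\int_0^\infty h_\tau\,d\tau-\int_{-\infty}^0(1-h_\tau)\,d\tau .$$
Both integrals converge because $f$ is bounded. The result is monotone in $f$, commutes with adding constants, and changes sign with $f$. So (R1) and (R2) hold.

**Proof of part 1.** Permute the entries of each column of $Z$ independently and uniformly. This preserves the law of $Z$, leaves $u$ and $\lambda$ unchanged, and turns $\pi^0$ into a uniformly random arrangement. By the definition of $\lambda$,
$$\mathbb Eh_\tau=\mathbb E\,u(\operatorname{sig}(f-\tau))=\mathbb E\operatorname{sig}(F-\tau)=\Pr[F+\zeta>\tau],$$
where $\zeta$ is an independent standard logistic variable. It has mean zero and variance less than $4$. Integrating over $\tau$ gives $\mathbb ER_0=\mathbb E[F+\zeta]=\mathbb EF$.

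**Proof of part 2.** Assume that $\mathbb EF=0$, and put $v^2=\operatorname{Var}F+4$. If the slot lies in quarter $i$, then
$$h_\tau\le\min\Big\{1,\ 8\Big(\sum_{T\not\ni i}U_T^{\pi^0}\operatorname{sig}(f-\tau)\Big)^{2/3}\Big\}.$$
The right side does not involve that slot. For $\tau>0$, each of the three summands has mean $\Pr[F+\zeta>\tau]\le v^2/\tau^2$. By Jensen's inequality,
$$\mathbb E\sup R_0\le\int_0^\infty\min\{1,\,17(v/\tau)^{4/3}\}\,d\tau\le52v .\qquad∎$$

### 4.2 Many groups

We apply $R_0$ to $M$ groups in turn. A group with two bad batches could cause an error of order $k$. To limit this damage, we place the groups in a tree and clip at each internal node. The windows can be very wide, because they are rarely needed.

Put $Q=2^g$, $\epsilon_1=Q^{-7}/4$ and $\bar\epsilon=2t/m$. Take a complete binary tree with leaves $1,\dots,M$, each owning $g$ slots. For a node $v$ with $b$ leaves, the last of which is $j_v$, define
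$$\sigma_v=\sqrt{bM/j_v}\ge1,\qquad K_v=Q^{3b}\sigma_v/\bar\epsilon .$$
At each level of the tree,
$$\sum_{v\text{ with }b\text{ leaves}}\sigma_v=\sum_{i=1}^{M/b}\sqrt{M/i}\le2M. \tag{3}$$

> **Algorithm 2: the rule $R_v(F;Z)$**
>
> **Input:** a node $v$ with $b$ leaves, a Lipschitz $F:\Omega^{bk}\to\mathbb R$, and the contents $Z$ of the $gb$ slots of $v$.
>
> 1. If $v$ is a leaf, return $R_0(F;Z)$.
> 2. Let $v',v''$ be the left and right children. Set $P_v(F;Z)=R_{v'}\big(y\mapsto R_{v''}(F(y,\cdot);Z);\,Z\big)$.
> 3. With $S,T$ ranging over sets of $b$ slots of $v$, set $F^-=\max_S\min_{T\cap S=\emptyset}F(Z_T)$ and $F^+=\min_S\max_{T\cap S=\emptyset}F(Z_T)$.
> 4. Return $\operatorname{clip}\big(P_v(F;Z),\,F^--K_v,\,F^++K_v\big)$.

Here $Z_T$ is the concatenation of the batches in $T$, and each child reads only its own slots. There are at most $Q^b$ sets $T$. Any two sets $S$ are avoided by a common $T$, so $F^-\le F^+$.

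By induction, $P_v$ and $R_v$ are rules. Indeed, (R1) for $v''$ shows that the inner function in step 2 is Lipschitz. Applying (R1) first to $v''$ and then to $v'$ gives (R1) for $P_v$, and likewise for (R2). Step 4 preserves both properties, since negating $F$ exchanges and negates $F^-$ and $F^+$.

**Claim 4.2.** *If $F\ge0$ and $Z$ is i.i.d., then $\mathbb ER_v(F;Z)\le Q^{2b-1}\,\mathbb EF$. At internal nodes, $\mathbb EP_v(F;Z)\le Q^{2b-2}\,\mathbb EF$.*

*Proof of Claim 4.2.* Lemma 4.1 covers the leaves. At an internal node, the children read independent data, so applying the induction hypothesis twice gives the bound on $P_v$. Moreover $R_v\le P_v+\sum_TF(Z_T)$, and $Q^{2b-2}+Q^b\le Q^{2b-1}$. ∎

*Proof of Lemma 3.1.* We use the rule at the root. Fix the assignment of batches to slots, and call a slot *bad* if it receives one of the $2t$ added batches. Take $Z$ to be i.i.d. in all slots. Let $\overline R_v$ and $\overline P_v$ denote suprema over the contents of the bad slots.

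For a regular $V$ on $\Omega^{j_vk}$, write $V_y=V(y,\cdot)$, where $y$ consists of all but the last $bk$ arguments. Take $y$ to be i.i.d. and independent of $Z$. Lemma A.1 gives
$$\mathbb E_y\operatorname{Var}V_y\le\sigma_v^2. \tag{4}$$
Define the worst-case bias
$$\beta_v=\sup_{V\text{ regular}}\big(\mathbb E\,\overline R_v(V_y;Z)-\mathbb EV\big).$$
It suffices to show that $\beta_{\mathrm{root}}$ is $O(t)$ on average over the assignment.

Call $v$ *overloaded* if it has more than $b$ bad slots. The root is not overloaded, because $2t\le M$.

**Leaves.** By Lemma 4.1 and (4), a leaf with no bad slot has $\beta_v=0$. A leaf with one bad slot has $\beta_v\le52\sqrt{\sigma_v^2+4}\le120\sigma_v$.

**Internal nodes.** We show that an internal node that is not overloaded satisfies both
$$\beta_v\le2K_v\qquad\text{and}\qquad\beta_v\le\beta_{v'}+\beta_{v''}+\bar\epsilon\,\sigma_vQ^{-b}. \tag{5}$$

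Let $\mu_y=\mathbb EV_y$. Let $V_y^{\max}$ be the maximum of $V_y(Z_T)$ over the sets $T$ with no bad slot. Some $S$ contains all the bad slots of $v$, so $V_y^-\le V_y^+\le V_y^{\max}$ whatever those slots contain. Hence $\overline R_v\le V_y^{\max}+K_v$. By (4), $\mathbb E[V_y^{\max}-\mu_y]\le Q^b\sigma_v\le K_v$. This proves the first bound.

For the second, define $V'(y,y')=\overline R_{v''}(V(y,y',\cdot);Z)$. For each $Z$, this function is regular: it inherits symmetry from $V$, and it inherits the bound in terms of $\operatorname{dist}$ because rules are nonexpansive. It depends only on the slots of $v''$. Monotonicity gives $\overline P_v(V_y;Z)\le\overline R_{v'}(V'_y;Z)$. Conditioning first on the slots of $v''$, we obtain
$$\mathbb E\,\overline P_v(V_y;Z)\le\mathbb EV'+\beta_{v'}\le\mathbb EV+\beta_{v''}+\beta_{v'} .$$

It remains to account for the clipping. We have $\overline R_v\le\max\{\overline P_v,\,V_y^{\max}-K_v\}$. Also $\overline P_v\ge P_v$, where $P_v$ is evaluated on the i.i.d. data $Z$. Therefore
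$$\overline R_v\le\overline P_v+\big(V_y^{\max}-\mu_y-K_v/2\big)_++\big(\mu_y-K_v/2-P_v\big)_+ .$$
We use (4) and the inequality $(x-K_v/2)_+\le x^2/(2K_v)$. Summing over $T$ shows that the middle term has mean at most $Q^b\sigma_v^2/(2K_v)$. By (R1) and (R2), the last term is at most $P_v\big((\mu_y-K_v/2-V_y)_+;Z\big)$. By Claim 4.2, its mean is at most $Q^{2b-2}\sigma_v^2/(2K_v)$. The two means sum to at most $Q^{2b}\sigma_v^2/K_v=\bar\epsilon\sigma_vQ^{-b}$, which proves (5).

**Summing over the tree.** Start at the root. At a node with an overloaded child, use the first bound in (5) and stop. At every other internal node, use the second bound and continue to both children. This gives
$$\beta_{\mathrm{root}}\le\sum_{\substack{v\text{ a leaf with}\\\text{a bad slot}}}120\sigma_v+\sum_{v\text{ internal}}\bar\epsilon\,\sigma_vQ^{-b}+\sum_{\substack{v\text{ with an}\\\text{overloaded child}}}2K_v .$$

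Under the random assignment, any $i$ given slots are all bad with probability at most $\bar\epsilon^{\,i}$. So a leaf has a bad slot with probability at most $g\bar\epsilon$. A node with $b$ leaves has an overloaded child with probability at most $2Q^{b/2}\bar\epsilon^{\,b/2+1}$. By (3), the average of $\beta_{\mathrm{root}}$ is at most
$$240g\bar\epsilon M+2\bar\epsilon M+8M\sum_{b=2,4,8,\dots}(Q^7\bar\epsilon)^{b/2}\le(240g+2+16Q^7)\,\bar\epsilon M,$$
where we used $Q^7\bar\epsilon\le1/2$. Since $\bar\epsilon M\le2t$, the lemma follows. ∎

## 5 Gaussian Observations as Batches

*Proof of Theorem 1.4.* The lower bound is Lemma 2.1 with $k=1$ and $r=0$. Its proof applies to real data: the sets $D_q$ are universally measurable, and the output can be chosen measurably from a countable dense set of targets, at an arbitrarily small cost in radius.

For the upper bound, let $A$ have radius $\rho$ and failure probability at most $e^{-2C\Lambda}$ on $m_0=\lfloor m/(2C)\rfloor$ clean observations. We may assume that $m_0\ge1$. We hold $m,t,d$ fixed and take $k$ large.

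**Splitting.** Given $Y\sim N(\mu,I)$, draw independent $\xi_1,\dots,\xi_k\sim N(0,kI)$ with average $\bar\xi$. Computing covariances shows that the vectors $Y+\xi_j-\bar\xi$ are i.i.d. $N(\mu,kI)$. Round them to the grid $k^{-1}\mathbb Z^d$. Each observation has now become a batch on a countable domain, and the $t$ corrupted observations have become $t$ corrupted batches.

By Theorem 1.1, it suffices to achieve radius $\rho$ and failure probability $e^{-C\Lambda}$ from $N=\lfloor mk/C\rfloor$ such samples, of which $j=\lfloor Ct\rfloor$ are replaced.

**Removing the corrupted samples.** In each coordinate, clip the observed values to the interval between the $(j+1)$st smallest and the $(j+1)$st largest, and average them. All clipped values lie in the range of the clean rounded values, and at most $3j$ of them differ from their clean counterparts. The range has length at most $k^{3/4}$ in every coordinate with probability $1-o(1)$.

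On this event, the result is within $\sqrt d\,(3jk^{3/4}/N+1/k)=o(1)$ of the average $\bar Y$ of the clean, unrounded samples. This holds uniformly over $\mu$ and over all corruptions.

**Running $A$.** We have $\bar Y\sim N(\mu,(k/N)I)$ and $k/N\to C/m<1/m_0$. Add independent $N(0,(1/m_0-k/N)I)$ noise to our estimate of $\bar Y$. The noise variance stays bounded away from zero, so the result is within total variation distance $o(1)$ of $N(\mu,I/m_0)$. Split it as above, now with $\xi_i\sim N(0,I)$, into $m_0$ observations, and run $A$ on them. The failure probability is at most $e^{-2C\Lambda}+o(1)$, which is below $e^{-C\Lambda}$ for large $k$. ∎

## A A Technical Lemma

**Lemma A.1.** *Let $V$ be regular on $\Omega^n$, and let $y$ consist of all but $j$ of its arguments. Then $\mathbb E_y\operatorname{Var}V(y,\cdot)\le Mj/n$.*

*Proof of Lemma A.1.* Let $V^{(a)}$ be $V$ with its $a$th mark set to zero. All samples of mark zero are at distance zero, so $V^{(a)}$ does not depend on the $a$th argument. By the Efron–Stein inequality, the quantity to be bounded is at most the sum of $\mathbb E(V-V^{(a)})^2$ over the $j$ free arguments.

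When the unmarked samples are fixed, $V$ is a function of the marks with Euclidean Lipschitz constant $\sqrt M$. Hence $\sum_{a=1}^n(\partial_aV)^2\le M$ almost everywhere, and symmetry gives $\mathbb E(\partial_aV)^2\le M/n$ for each $a$. By Cauchy–Schwarz,
$$(V-V^{(a)})^2\le\int_0^1(\partial_aV)^2\,d\alpha_a .$$
The marks are uniform, so taking expectations gives $\mathbb E(V-V^{(a)})^2\le M/n$. ∎

## B Tensorization of a Negative Moment

**Lemma B.1.** *There is an absolute constant $\kappa$ such that, in the notation of Section 4.1, every tame $\phi$, every pair $T$ and every value of $\pi_T$ satisfy*
$$\mathbb E\big[H^\pi(\phi)^{-3}\mid\pi_T\big]\le2u(\phi)^{-4}.$$

*Proof of Lemma B.1.* By symmetry, take $T=\{1,2\}$ and condition on $\pi_T$. Each class is avoided by $\{1,3\}$ or by $\{2,4\}$, so
$$H^\pi(\phi)\ge\min\{U^\pi_{\{1,3\}}\phi,\ U^\pi_{\{2,4\}}\phi\}.$$
These two variables have the same conditional law. For a positive random variable, write $\|\xi\|_a=(\mathbb E\xi^a)^{1/a}$, and give tensors the uniform measure. We will show that
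$$\|U^\pi_{\{1,3\}}\phi\|_{-3}\ge\|\phi\|_{3/4}. \tag{6}$$
This suffices: since $\phi^{3/4}\ge\phi$, it gives $\mathbb E(U^\pi_{\{1,3\}}\phi)^{-3}\le(\mathbb E\phi^{3/4})^{-4}\le u^{-4}$.

**One column.** The conditioning fixes a division of the column into two halves. Classes 1 and 3 are independent uniform $\kappa$-subsets, one from each half. Let $\psi:[g]\to(0,\infty)$ satisfy $\max\psi\le e\min\psi$, and let $\xi$ be its average over these two classes.

Scale $\psi$ to have mean $1$, and let $v$ be its variance. Then $\mathbb E\xi=1$ and $\operatorname{Var}\xi\le v/(2\kappa)$. Both $\psi$ and $\xi$ take values in $[1/e,e]$. Taylor's theorem at $1$ gives absolute constants $c_1,c_2>0$ such that
$$\mathbb E\xi^{-3}\le1+c_1v/\kappa,\qquad\mathbb E\psi^{3/4}\le1-c_2v .$$
Fix an integer $\kappa\ge c_1/c_2$. Then $\mathbb E\xi^{-3}\le(\mathbb E\psi^{3/4})^{-4}$, which says that $\|\xi\|_{-3}\ge\|\psi\|_{3/4}$.

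**Induction on the number of columns.** The columns remain independent under the conditioning. Let $\psi(i)$ be the average of the slice $\phi(i,\cdot)$ over classes 1 and 3 of columns $2,\dots,k$. Tameness gives $\max\psi\le e\min\psi$ for every arrangement of those columns. Therefore
$$\|U^\pi_{\{1,3\}}\phi\|_{-3}^{3/4}\ \ge\ \Big\|\frac1g\sum_i\psi(i)^{3/4}\Big\|_{-4}\ \ge\ \frac1g\sum_i\|\psi(i)\|_{-3}^{3/4}\ \ge\ \frac1g\sum_i\|\phi(i,\cdot)\|_{3/4}^{3/4}\ =\ \|\phi\|_{3/4}^{3/4}.$$
The first inequality is the one-column bound, applied with the other columns fixed. The second is the reverse Minkowski inequality for the exponent $-4$. The third is the induction hypothesis. This proves (6). ∎

## C Missing Proofs from Section 1

*Proof of Corollary 1.3.* We may assume that $N=\lfloor mk/C\rfloor\ge1$. Put $t'=\lfloor C'(r+t\sqrt k)\rfloor$. Take an algorithm for $N$ samples that tolerates $t'$ replacements and has failure probability at most $e^{-C'}$. Apply Lemma 2.1, regarding the samples as batches of size one.

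The radius doubles. For large $C'$, the new algorithm tolerates $\lfloor t'/2\rfloor\ge C(t+r)$ replacements, and its failure probability is at most
$$\min\big\{2e^{-C'},\ \tfrac54e^{-C'^2t^2/(16m)}\big\}\le e^{-C\Lambda}.$$
Now apply Theorem 1.1. ∎

*Proof of Corollary 1.5.* For both lower bounds, Lemma 2.1 supplies a test for clean data with failure probability $e^{-L}$, where $L\ge\max\{\ln5,\Lambda/8\}$.

**(a)** On clean data, the squared separation needed for failure probability $e^{-L}\le1/5$ is of order $(\sqrt{dL}+L)/m$. We recall the standard argument.

For the upper bound, write
$$m\|\bar Y\|^2=\|\xi\|^2+2\sqrt m\,\langle\mu,\xi\rangle+m\|\mu\|^2,\qquad\xi\sim N(0,I).$$
With probability $1-e^{-L}$, the first term is $d\pm O(\sqrt{dL}+L)$ and the second is $O(\|\mu\|\sqrt{mL})$. A threshold test therefore succeeds.

For the lower bound, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. A single alternative of norm $\alpha$ has $\mathrm{KL}=m\alpha^2/2$. The uniform mixture over $\mu\in\{\pm\alpha/\sqrt d\}^d$ has
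$$\mathrm{KL}\le\ln(1+\chi^2)=d\ln\cosh(m\alpha^2/d)\le m^2\alpha^4/(2d).$$
Both divergences must be at least $L-\ln4=\Omega(L)$.

Taking $L=\Theta(1+\epsilon^2m)$ and applying Theorem 1.4 proves (a).

**(b)** Regard a pair of samples, one from each distribution, as a single sample. Put
$$\omega(N)=\min\big\{\alpha,\ \alpha^2N/n,\ \alpha^2\sqrt{N/n}\big\}.$$
We use two known facts about $N$ clean samples.

- Failure probability $e^{-L}\le1/5$ requires $N\gtrsim n^{2/3}L^{1/3}/\alpha^{4/3}+(\sqrt{nL}+L)/\alpha^2$ [DGK+21]. Equivalently, it requires $\omega(N)\gtrsim\sqrt{L/N}$.
- For $N$ above an absolute constant, there is a statistic that changes by $O(1/N)$ when one sample changes, has mean zero for equal distributions, and has mean $\Omega(\omega(N))$ for $\alpha$-far distributions [DGK+21, CS22].

By the first fact, a batch test requires
$$\omega(mk)\gtrsim\sqrt{\Lambda/(mk)}\asymp(mk)^{-1/2}+\epsilon/\sqrt k. \tag{7}$$

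Conversely, compute the statistic on $\lfloor mk/C\rfloor$ samples. By McDiarmid's inequality, it is within $O(\sqrt{\Lambda/(mk)})$ of its mean except with probability $e^{-C\Lambda}$. Replacing $Ct$ samples moves it by a further $O(\epsilon/k)$. By Theorem 1.1, condition (7) with a large enough constant is therefore sufficient. Expanding the minimum in $\omega$ gives the stated conditions. ∎
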